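\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[section]{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Op}{\mathrm{Op}}
\newcommand{\poly}{\mathrm{poly}}

\title{Classical estimation of output probabilities for\\ Givens circuits with constant interaction depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study circuits in which arbitrary free-fermion unitaries, such as the Givens circuits and Clifford loaders that prepare subspace states, alternate with a constant number of layers of parity-preserving gates on constantly many fermionic modes. These circuits can contain linearly many non-Gaussian gates, and their light cones can cover all $n$ modes. We present three randomized classical algorithms for them. The first estimates any output probability or marginal to additive error $\epsilon$ in time $\poly(n,1/\epsilon)$. The second samples the output to inverse polynomial total variation error in polynomial time, provided that some output has inverse polynomial probability. The third applies to input states prepared by such circuits. It computes the output distribution of singular value estimation for the compound matrices of a contraction $A$, to Wasserstein distance $\epsilon$. It runs in time $\poly(n)2^{O(1/\epsilon)}$, and in time $\poly(n,1/\epsilon)$ if the singular values of $A$ other than $1$ are bounded away from $1$.

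The main tool is a norm on tensors, defined by trees of orthogonal matrices, that is stable under contraction. It yields a Chernoff bound for the output Hamming weight, and an unbiased sketch that reduces the computation to $O(\log(1/\epsilon))$ modes.
\end{abstract}

\section{Introduction}

A quantum machine learning algorithm usually ends by estimating a probability from polynomially many measurements. A classical algorithm therefore competes with it by reaching inverse polynomial additive error. Since the work of Tang \cite{Tang}, algorithms of this kind have removed several proposed exponential speedups for low-rank linear algebra.

Kerenidis and Prakash \cite{KP} proposed a framework that does not rely on low rank. A $k$-dimensional subspace with orthonormal basis $X\in\R^{n\times k}$ is stored as the subspace state $\ket{Col(X)}=\sum_{|S|=k}\det(X_S)\ket S$. Circuits of Givens rotations act on these states by compound matrices, where the compound matrix $\mathcal A^k$ of $A$ has the $k\times k$ minors of $A$ as its entries. They gave phase estimation and singular value estimation (SVE) algorithms for these exponentially large matrices, and asked whether such algorithms can be dequantized.

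Givens circuits are free-fermion, or Gaussian, unitaries, so their action on a single subspace state is classically simulable \cite{Valiant,TD}. The question becomes substantial when non-Gaussian gates are added, either to prepare the input or between Givens circuits. Polynomially many layers of such gates give universal quantum computation \cite{BK}. One layer already makes exact amplitudes \#P-hard \cite{Ivanov}, and makes sampling hard under complexity conjectures \cite{ODMZ}. We ask how many layers are needed before additive estimation can become hard.

\begin{defn}\label{def:depth}
An interaction layer is a product of gates on disjoint sets of at most $b$ modes, where each gate is an even polynomial in the creation and annihilation operators of its modes. A circuit has interaction depth $D$ if it is given as
\[
U=G_DV_DG_{D-1}\cdots G_1V_1G_0,
\]
where the $V_t$ are interaction layers and the $G_t$ are arbitrary Gaussian unitaries. Constant interaction depth means that $b$ and $D$ are both constants.
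\end{defn}

Controlled phase gates on any matching of the qubits form an interaction layer. The class therefore contains a constant number of Trotter steps of a Hubbard model with an arbitrary hopping matrix, and the local unitary cluster Jastrow ansatz \cite{Motta} with a constant number of layers. Encoding a qubit as one particle in two modes shows that it also contains all constant-depth qubit circuits with gates of bounded arity.

Two subclasses have been understood. For constant-depth qubit circuits of arbitrary connectivity, output probabilities were estimated in time $2^{\tilde O(\sqrt n)}$ by Bravyi, Gosset and Movassagh \cite{BGM}, in time $n^{O(\log n)}$ by Bravyi, Gosset and Liu \cite{BGL}, and in polynomial time by Coudron et al.\ \cite{CGNRT}. These circuits have light cones of constant size, a property that one Givens circuit destroys. For a single Gaussian unitary between product states, Oh et al.\ \cite{OORZ} and Heo et al.\ \cite{HROZO} estimate amplitudes in polynomial time when the factors are paired states or four-mode states. General simulators for fermionic circuits \cite{DK,ROK} take time exponential in the number of non-Gaussian gates, which here can be linear in $n$.

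Our first result covers every constant interaction depth.

\begin{theorem}\label{thm:prob}
Let $U$ be an $n$-mode circuit of constant interaction depth. Given $x\in\{0,1\}^n$, $B\subseteq[n]$ and $y\in\{0,1\}^B$, a randomized classical algorithm estimates the probability that measuring $U\ket x$ gives $y$ on $B$, to additive error $\epsilon$, in time $\poly(n,1/\epsilon)$.
\end{theorem}

In particular, the fidelity kernel $|\bra0U^\dagger U'\ket0|^2$ of any feature map of constant interaction depth can be estimated classically to inverse polynomial error.

The second result concerns peaked circuits, meaning those with an output of inverse polynomial probability. For constant-depth qubit circuits, \cite{BGL} gives a sampler with running time $n^{O(\log n)}$, and \cite{CGNRT} asks for a polynomial one. We obtain one for the whole class.

\begin{theorem}\label{thm:sample}
Let $U$ have constant interaction depth, and suppose that some outcome of $U\ket x$ has probability at least a given $\delta$. A classical algorithm samples the output distribution to total variation distance $\epsilon$ in time $\poly(n,1/\delta,1/\epsilon)$. The outcome need not be known in advance.
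\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Circuits} & \textbf{Probabilities} & \textbf{Peaked sampling}\\
\hline
Constant-depth qubit circuits \cite{BGL,CGNRT} & $\poly(n)$ & $n^{O(\log n)}$\\
One Gaussian unitary, special product states \cite{OORZ,HROZO} & $\poly(n)$ & --\\
Constant interaction depth, general methods \cite{DK,ROK} & $2^{O(n)}$ & $2^{O(n)}$\\
Constant interaction depth, this work & $\poly(n)$ & $\poly(n)$\\
\hline
\end{tabular}
\caption{Classical running times at inverse polynomial error.}
\end{table}

The third result returns to compound matrices. Let $A\in\R^{n\times n}$ have singular values $\sigma_i\le1$, and let the columns of $V$ be its right singular vectors. On input $\ket\psi=\sum_{|S|=k}\alpha_S\ket{Col(V_S)}$, the measured output of subspace SVE \cite{KP} is an estimate of $\sigma_S=\prod_{i\in S}\sigma_i$, where $S$ has probability $|\alpha_S|^2$.

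\begin{theorem}\label{thm:sve}
Let $\norm A\le1$, and let $\ket\psi,\ket{\psi'}$ be states of Hamming weight $k$ given by circuits of constant interaction depth. Randomized classical algorithms compute:
\begin{enumerate}
\item $|\bra{\psi'}\mathcal A^k\ket\psi|$ to additive error $\epsilon$, in time $\poly(n,1/\epsilon)$;
\item the law of $\sigma_S$ to Wasserstein-$1$ distance $\epsilon$, in time $\poly(n)2^{O(1/\epsilon)}$;
\item the same in time $\poly(n)\epsilon^{-O(1/\gamma)}$, if $0<\gamma\le1$ and $A$ has no singular value in $(1-\gamma,1)$.
\end{enumerate}
\end{theorem}

There is no assumption on $k$ or on the rank of $A$. The theorem is still only a partial answer to the question in \cite{KP}, since SVE at inverse polynomial precision without the gap $\gamma$ remains open. Unlike \cite{OORZ,HROZO}, we do not recover the global phase of an amplitude. The exponents in our running times grow rapidly with $b$ and $D$.

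The proofs have three steps. The first is a Chernoff bound. For constant-depth qubit circuits such a bound follows from limited dependence \cite{Janson,BGL}. Here every pair of output bits may be dependent.

\begin{theorem}\label{thm:chernoff}
Let $U$ have constant interaction depth. Let $\Delta$ be the Hamming distance between the outcome of $U\ket x$ and any fixed string, and let $\mu=\E\Delta$. There is a constant $C=C(b,D)$ such that for every integer $k\ge1$,
\[
\Pr\big[\,|\Delta-\mu|\ge C(k+\sqrt{k\mu})\,\big]\le e^{-2k}.
\]
\end{theorem}

This confines the computation to states with $O(\log(1/\epsilon))$ particles, a space of quasipolynomial dimension. The second step writes the relevant state as a sum of products of operators whose coefficient tensors have small Frobenius norm. The third step evaluates these products by a random projection to $O(\log(1/\epsilon))$ modes. Estimating their Wick contractions one at a time would cost $\epsilon^{-O(\log\log(1/\epsilon))}$. We avoid this loss by expressing the second moment of the estimator as a norm in a larger fermionic system.

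Section \ref{sec:trees} introduces the tree norm, and Section \ref{sec:conc} proves the Chernoff bound. Section \ref{sec:sketch} constructs the sketch. Section \ref{sec:alg} gives the estimation and sampling algorithms, and Section \ref{sec:sve} treats compound matrices.

\section{Tree tensors}\label{sec:trees}

This section introduces the class of tensors that takes the place of light cones, and bounds the operators built from them.

\subsection{Fermionic operators}

Let $a_j=Z^{\otimes(j-1)}\otimes\ket0\bra1\otimes I^{\otimes(n-j)}$ and $N=\sum_ja_j^\dagger a_j$. The eigenvalue of $N$ is the Hamming weight, or number of particles. From now on $\ket0$ denotes $\ket{0^n}$. Put $a^\dagger(x)=\sum_jx_ja_j^\dagger$. We call $a^\dagger(x_1)\cdots a^\dagger(x_k)\ket0$ a subspace state for any $x_1,\dots,x_k\in\C^n$, without requiring normalization.

A unitary $G$ is Gaussian if $Ga_jG^\dagger=\sum_l(u_{jl}a_l+v_{jl}a_l^\dagger)$ for all $j$. It is specified by the matrices $u$ and $v$, which have norm at most $1$ by the anticommutation relations. The Givens circuit $\bigoplus_k\mathcal M^k$ of a unitary matrix $M$ is Gaussian. So is the Clifford loader $\sum_jx_j(a_j+a_j^\dagger)$ of a real unit vector $x$. For a string $y$, the Gaussian unitary $\Gamma_y=\prod_{j:y_j=1}(a_j+a_j^\dagger)$ maps $\ket z$ to $\pm\ket{z\oplus y}$.

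The indices of a tensor, also called legs, range over $[n]$. For a tensor $T$ of order $p+q$, define the normally ordered operator
\[
\Op_{p,q}(T)=\sum T_{i_1\dots i_pj_1\dots j_q}\,a_{i_1}^\dagger\cdots a_{i_p}^\dagger a_{j_1}\cdots a_{j_q}.
\]
We have $\norm{\Op_{p,0}(T)\ket0}^2\le p!\norm T_F^2$, with equality when $T$ is antisymmetric.

We use Wick's theorem in the following form. A product of creators and annihilators is a signed sum over all sets of disjoint pairs, each pair consisting of an annihilator $a_j$ and a creator $a_i^\dagger$ to its right. Each pair contributes $\delta_{ji}$, and the unpaired operators are put in normal order. Thus a pair contracts two legs of the coefficient tensor.

Constants in $O(\cdot)$, and the constant $C$, which may change between occurrences, depend only on $b$ and $D$. We assume $\epsilon\le1/3$. Running times count arithmetic operations on complex numbers, and we treat Gaussian sampling and singular value decomposition as standard primitives. Estimates succeed with probability at least $2/3$, which can be amplified by taking medians.

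\subsection{The tree norm}

\begin{defn}
Take a finite tree whose vertices have degree $1$ or $4$. Orient each edge $uv$ and place a real orthogonal $n\times n$ matrix $M^{uv}$ on it. The associated tree tensor has one leg for each leaf. Its entry at a labelling $j$ of the leaves is the sum, over all extensions of $j$ to the internal vertices, of $\prod_{uv}M^{uv}_{j_uj_v}$. The tree norm $\nu(T)$ of a tensor of positive even order is the infimum of $\sum_\alpha|c_\alpha|$ over all decompositions $T=\sum_\alpha c_\alpha T_\alpha$ into tree tensors.
\end{defn}

The tree norm is invariant under complex conjugation and permutation of legs, so antisymmetrization does not increase it. A flattening of a tensor is the matrix obtained by splitting its legs into two nonempty sets. Part (d) of the next lemma is an instance of the estimates of Mingo and Speicher \cite{MS} for graphs of matrices, and we include the short proof.

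\begin{lemma}\label{lem:tree}
The tree norm has the following properties.
\begin{enumerate}
\item[(a)] A matrix $M$ has $\nu(M)\le2\norm M$.
\item[(b)] Contracting a leg of $T$ with a leg of $T'$ gives a tensor of tree norm at most $\nu(T)\nu(T')$.
\item[(c)] Contracting two legs of a tensor of order at least $4$ does not increase $\nu$.
\item[(d)] Every flattening of $T$ has operator norm at most $\nu(T)$.
\item[(e)] Enlarging the index set and padding with zeros does not increase $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the singular value decomposition, a real matrix of norm at most $1$ is an average of orthogonal matrices. Applying this to the real and imaginary parts gives (a). For the other parts it suffices to consider tree tensors. In (b), two edges merge into one edge carrying the product of their matrices, and the result is a tree tensor.

For (c), joining two leaves creates exactly one cycle, possibly a loop. Choose a vertex on it. Two of its half-edges lie on the cycle and two do not. Split it into two vertices of degree $2$, each with one half-edge of either kind. The resulting graph is a tree. Give both new vertices the weight $s_j$ at label $j$, for one uniformly random $s\in\{\pm1\}^n$. Since $\E s_js_{j'}=\delta_{jj'}$, averaging over $s$ recovers the contracted tensor. For fixed $s$, the orthogonal matrix $\mathrm{diag}(s)$ can be absorbed into the edges, which gives a tree tensor.

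For (d), use induction on the order, the case of order $2$ being immediate. Some internal vertex is adjacent to three leaves. Removing the orthogonal matrices on these three edges does not change the norm of a flattening. Let $T'$ be the tree tensor obtained by deleting the three leaves, so that the vertex becomes a leaf. If the three leaves lie on the same side, the flattening is a flattening of $T'$ composed with the isometry $\ket j\mapsto\ket{jjj}$ or its adjoint. Otherwise it is block diagonal in their common label $j$. Each block is a submatrix of a flattening of $T'$, in which the new leaf is placed so that both sides are nonempty.

For (e), extend every edge matrix by an identity block, and multiply one leg by the projector onto the old indices. This projector is the average of two orthogonal matrices.
\end{proof}

Suppose that $T''$ is obtained by contracting one or more legs of $T$ with legs of $T'$. Parts (b), (c) and (d) give
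\begin{align}
\nu(T'')&\le\nu(T)\nu(T') &&\text{if some leg remains uncontracted,}\label{eq:nu}\\
\norm{T''}_F&\le\nu(T)\norm{T'}_F &&\text{if some leg of $T$ remains uncontracted.}\label{eq:frob}
\end{align}

\subsection{Connected terms}

\begin{defn}
A connected term is an operator $\Op_{p,q}(T)$ with $p+q$ even, $2\le p+q=O(1)$ and $\nu(T)=O(1)$.
\end{defn}

The norm of an operator of degree $r$ on $k$-particle states can grow like $k^{r/2}$. We show that for connected terms the growth is at most linear, whatever the degree. The Pauli principle enters through the next lemma.

\begin{lemma}\label{lem:mixed}
If $\Op_{p,q}(T)$ is a connected term with $p,q\ge1$, then for all vectors $\xi$ and $\chi$,
\[
|\bra\xi\Op_{p,q}(T)\ket\chi|\le C\norm{N^{1/2}\xi}\,\norm{N^{1/2}\chi}.
\]
\end{lemma}

\begin{proof}
We may assume that $T$ is a tree tensor. Write $\Op_{p,q}(T)=\sum_{i,j}a_i^\dagger X_{ij}a_j$, where $i$ and $j$ are the first and last legs and $X_{ij}$ has degree $r=p+q-2$. Since $\sum_j\norm{a_j\chi}^2=\norm{N^{1/2}\chi}^2$, it suffices to bound the operator norm of the block matrix $X=(X_{ij})$. If $r=0$ this matrix is orthogonal, so let $r>0$.

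Introduce $r$ species of modes $f_{s,l}$, with $s\in[r]$ and $l\in[n]$. Put $\eta_{s,l}=f_{s,l}+f_{s,l}^\dagger$ and
\[
Y_{ij}=\sum_{l_1,\dots,l_r}T_{il_1\dots l_rj}\,\eta_{1,l_1}\cdots\eta_{r,l_r}.
\]
Reordering the species changes $Y$ only by a global sign.

Call $n$ pairwise anticommuting Hermitian unitaries a Majorana family. An orthogonal matrix maps a Majorana family to a Majorana family. If $(\eta_l)$, $(\eta'_l)$ and $(\eta''_l)$ are Majorana families that anticommute with one another, then $(\sqrt{-1}\,\eta_l\eta'_l\eta''_l)_l$ is again one.

Each internal vertex on the path from leg $i$ to leg $j$ carries two branches. Disjoint branches are odd polynomials in disjoint sets of species, so they anticommute. Summing over the labels in a branch from its leaves inward therefore gives, up to a phase, a Majorana family indexed by the label of that vertex. It follows that $Y$ is, up to a phase, a product of orthogonal matrices and diagonal block matrices with unitary entries. Hence $\norm Y=1$.

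Conjugation by $\exp(\sqrt{-1}\,\theta\sum_lf_{s,l}^\dagger f_{s,l})$ multiplies $f_{s,l}^\dagger$ and $f_{s,l}$ by opposite phases. Taking a Fourier coefficient for each species, we may replace $\eta_{s,l}$ by $f_{s,l}^\dagger$ for $s<p$ and by $f_{s,l}$ for $s\ge p$, without increasing the norm. The resulting block matrix $Y'$ is normally ordered.

Finally, identify $a_l$ with $r^{-1/2}\sum_sf_{s,l}$. Then $f_{s,l}-r^{-1/2}a_l$ is an annihilator of modes orthogonal to all the $a$ modes. Compressing $Y'$ to the subspace in which the orthogonal modes are empty gives $r^{-r/2}X$. Thus $\norm X\le r^{r/2}$.
\end{proof}

\begin{lemma}\label{lem:growth}
Let $\Op_{p,q}(T)$ be a connected term and let $k\ge1$. Its norm on states with at most $k$ particles is $O(k+\sqrt k\norm T_F)$. If $p,q\ge1$, this norm is $O(k)$.
\end{lemma}

\begin{proof}
The case $p,q\ge1$ follows from Lemma \ref{lem:mixed}. Let $q=0$ and write the operator as $\sum_ia_i^\dagger P_i$. For a unit vector $\chi$ with at most $k$ particles, the Cauchy--Schwarz inequality gives
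\[
\Big\lVert\sum_ia_i^\dagger P_i\chi\Big\rVert^2\le(k+p)\,\bra\chi\sum_iP_i^\dagger P_i\ket\chi.
\]
Apply Wick's theorem to $\sum_iP_i^\dagger P_i$. The scalar part is $\sum_i\norm{P_i\ket0}^2\le(p-1)!\norm T_F^2$. Each other part has the same positive number of creators and annihilators. Its tensor is a contraction of $\overline T$ with $T$ that includes the leg $i$, so it is a connected term by \eqref{eq:nu}. The expectation is therefore $O(\norm T_F^2+k)$. The case $p=0$ follows by taking adjoints.
\end{proof}

\section{Concentration of the Hamming weight}\label{sec:conc}

Fix a circuit $W$ of constant interaction depth, and put
\[
d_i=Wa_iW^\dagger,\qquad H=WNW^\dagger=\sum_id_i^\dagger d_i,\qquad \mu=\bra0H\ket0.
\]
The operator $H$ has nonnegative integer eigenvalues, and its kernel is spanned by $W\ket0$. We first show that $H-\mu$ is a sum of connected terms.

\begin{lemma}\label{lem:circuit}
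We have $d_i=\sum_{p,q}\Op_{p,q}(P_i^{p,q})$, where $p+q$ is odd and $O(1)$, and each tensor $P^{p,q}$, with $i$ counted as a leg, has tree norm $O(1)$. Moreover, $H-\mu$ is a sum of $O(1)$ connected terms. All these tensors can be computed in time $\poly(n)$.
\end{lemma}

\begin{proof}
For a single Gaussian unitary, the first claim is Lemma \ref{lem:tree}(a).

Consider a single interaction layer, and treat untouched modes as blocks of size one. The gates are even, so $d_i$ is an odd polynomial in the modes of the block containing $i$. Its coefficients are $O(1)$ because the block has constant size. Split each coefficient tensor into $O(1)$ pieces according to the positions of its indices within their block. Number the blocks by elements of $[n]$. Each piece is then obtained from the tree tensor $\sum_l\ket l^{\otimes(p+q+1)}$ by applying a matrix of norm $O(1)$ to each leg. This matrix sends $l$ to the specified position in block $l$, or to zero if there is none, and on one leg it also multiplies by the coefficient. Parts (a) and (b) of Lemma \ref{lem:tree} bound the tree norm.

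To compose two circuits, substitute one expansion, or its adjoint, into every operator leg of the other, and apply Wick's theorem. Substitution is covered by Lemma \ref{lem:tree}(b). The leg $i$ is never contracted and the order is always even, so the Wick contractions are covered by Lemma \ref{lem:tree}(c). There are $O(1)$ compositions, which proves the first claim.

The claim about $H$ follows from Wick's theorem and \eqref{eq:nu}. Every tensor in the calculation has constant order, so the calculation takes polynomial time.
\end{proof}

In the expansions of $d_i$ and $H$ we collect the terms with the same $(p,q)$, and antisymmetrize the creation legs and the annihilation legs. Let $Q$ be the sum of the connected terms of $H$ with $q=0$. The terms with $p=0$ sum to $Q^\dagger$, and
\begin{equation}\label{eq:Q}
H\ket0=(\mu+Q)\ket0.
\end{equation}
The other terms of $H$ can have Frobenius norm of order $\sqrt n$. The terms of $Q$ are controlled by $\mu$.

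\begin{lemma}\label{lem:variance}
The tensors of $Q$ have Frobenius norm $O(\sqrt\mu)$.
\end{lemma}

\begin{proof}
We have $\mu=\sum_i\norm{d_i\ket0}^2=\sum_pp!\norm{P^{p,0}}_F^2$. By Wick's theorem, $(H-\mu)\ket0$ is a sum of $O(1)$ vectors $\pm\Op_{r,0}(T)\ket0$ with $r\ge1$. Here $T$ is a contraction of some $\overline{P^{p',q'}}$ with some $P^{p,0}$, along the leg $i$ and the $p'$ legs that are annihilators in $d_i^\dagger$.

If $q'\ge1$, the first tensor keeps a leg, and \eqref{eq:frob} gives $\norm T_F\le C\norm{P^{p,0}}_F$. If $q'=0$, the second tensor keeps a leg, and \eqref{eq:frob} gives $\norm T_F\le C\norm{P^{p',0}}_F$. Hence $\norm{Q\ket0}=O(\sqrt\mu)$. The tensors of $Q$ are antisymmetric, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chernoff}]
Let $y$ be the fixed string and take $W=(\Gamma_yU\Gamma_x)^\dagger$. Then $\Delta$ is distributed as the result of measuring $H$ in $\ket0$. By Lemmas \ref{lem:growth}, \ref{lem:circuit} and \ref{lem:variance}, the operator $H-\mu$ has norm $O(k+\sqrt{k\mu})$ on states with $O(k)$ particles. Each application adds $O(1)$ particles. Therefore
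\[
\E(\Delta-\mu)^{2k}=\norm{(H-\mu)^k\ket0}^2\le\big(C(k+\sqrt{k\mu})\big)^{2k},
\]
and Markov's inequality completes the proof.
\end{proof}

\section{Sketching states with few particles}\label{sec:sketch}

We now estimate the vectors $H^j\ket0$ for $j\le K$ in time $2^{O(K)}\poly(n)$. Throughout this section $K\ge1$ is an integer and $\mu=O(K)$. A connected term is called \emph{small} if its tensor has Frobenius norm $O(\sqrt K)$. By Lemma \ref{lem:growth}, a small term has norm $O(K)$ on states with $O(K)$ particles. This remains true if some of its annihilators are replaced by creators of new modes, and the sketch relies on that property.

\subsection{Reduction to small terms}

The terms of $H$ are generally not small. Equation \eqref{eq:Q} lets us trade them for small ones.

\begin{lemma}\label{lem:expand}
For $j\le K$, the vector $H^j\ket0$ is a sum of $2^{O(j)}$ vectors $\kappa\,O_l\cdots O_1\ket0$, where $l\le j$, the $O_t$ are small terms and $|\kappa|\le C^jK^{j-l}$. This expansion can be computed in time $2^{O(j)}\poly(n)$.
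\end{lemma}

\begin{proof}
Call an operator small if it is a scalar of size $O(K)$ plus $O(1)$ small terms. The operator $R=\mu+Q$ is small by Lemma \ref{lem:variance}.

We claim that $[H,X]$ is small whenever $X$ is. Take a term of $H$ with tensor $T$ and a term of $X$ with tensor $T'$, and apply Wick's theorem to their products in both orders. The parts without contractions cancel, because both terms are even. By \eqref{eq:nu}, every other part is a scalar or a connected term. If $T$ keeps a leg, the part is small by \eqref{eq:frob}. Otherwise all legs of $T$ are contracted, so they are all annihilators or all creators. Then $T$ belongs to $Q^\dagger$ or $Q$, and $\norm T_F=O(\sqrt K)$. If $T'$ keeps a leg, we use \eqref{eq:frob} with the roles reversed. If it does not, the part is a scalar of size at most $\norm T_F\norm{T'}_F=O(K)$. This proves the claim.

By Lemma \ref{lem:circuit} applied to $W^\dagger$, the operator $W^\dagger RW$ has degree at most $w=O(1)$. Splitting it according to the change in particle number gives
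\[
R=\sum_{s=-w}^wR_s,\qquad[H,R_s]=sR_s.
\]
By Lagrange interpolation, $R_s$ is obtained by applying to $R$ a fixed polynomial of degree $2w$ in the map $X\mapsto[H,X]$. The claim is used only $O(1)$ times, so each $R_s$ is small.

Commuting $H$ to the right and using $H\ket0=R\ket0$, we find
\[
HR_{s_1}\cdots R_{s_l}\ket0=(s_1+\dots+s_l)R_{s_1}\cdots R_{s_l}\ket0+\sum_sR_{s_1}\cdots R_{s_l}R_s\ket0.
\]
Apply this rule $j$ times, starting from $\ket0$. Each step has $O(1)$ branches, and each branch either appends a small operator or multiplies by a scalar of size $O(K)$. Finally, expand each $R_s$ into its scalar part and its terms.
\end{proof}

\subsection{The sketch}

Replacing a contraction by a random rank-one matrix is a standard device in sketching \cite{AMS,DGGR}. We use each random matrix exactly once and sum over all assignments to the contractions, in the spirit of color coding \cite{AYZ}. The work lies in the bound on the second moment.

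\begin{theorem}\label{thm:sketch}
Let $O_1,\dots,O_l$ be small terms, with $l\le K$. There is a random vector $Z$ with $O(l)$ particles such that
\[
\E Z=O_l\cdots O_1\ket0,\qquad \E\norm Z^2\le(CK)^{2l}.
\]
It is determined by $O(l)$ Gaussian vectors in $\C^n$. Given these vectors, its overlap with any subspace state can be computed exactly in time $2^{O(l)}\poly(n)$.
\end{theorem}

\begin{proof}
Suppose that the product contains $m$ annihilators and $m+h$ creators. If $h<0$, take $Z=0$. Otherwise consider the Wick expansion of $O_l\cdots O_1\ket0$, in which every annihilator is paired. For an $n\times n$ matrix $M$, let $F(M)$ be this expansion with each factor $\delta_{ji}$ replaced by $M_{ji}$. Then $F$ is a homogeneous polynomial of degree $m$ with values in the $h$-particle space, and $F(I)$ is the vector to be estimated. Let $\tilde F$ be its symmetric multilinear form. Draw independent standard complex Gaussian vectors $g_1,\dots,g_m$ and put
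\[
Z=\tilde F(g_1g_1^\dagger,\dots,g_mg_m^\dagger)=\frac1{m!}\sum_{J\subseteq[m]}(-1)^{m-|J|}F\Big(\sum_{s\in J}g_sg_s^\dagger\Big).
\]
Multilinearity gives $\E Z=F(I)$.

\emph{Computing overlaps.} Introduce new modes $f_1,\dots,f_m$, and in every $O_t$ substitute
\[
a_j\mapsto\sum_{s\in J}g_{s,j}f_s,\qquad a_i^\dagger\mapsto a_i^\dagger+\sum_{s\in J}\overline{g_{s,i}}f_s^\dagger.
\]
The anticommutator of these two operators is the $(j,i)$ entry of $\sum_{s\in J}g_sg_s^\dagger$. Applying the substituted product to the vacuum and projecting onto empty $f$ modes therefore gives $F(\sum_{s\in J}g_sg_s^\dagger)$. No annihilator $a_j$ remains. To compute the overlap with the state of an $h$-dimensional subspace, we may thus project every $a_i^\dagger$ onto that subspace. What is left is a computation on $m+h=O(l)$ modes.

\emph{The second moment.} Let $E_{ji}$ denote the matrix units. For a linear map $\Lambda$ into a Hilbert space, the Gaussian fourth moments give
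\[
\E\norm{\Lambda(gg^\dagger)}^2=\norm{\Lambda(I)}^2+\sum_{j,i}\norm{\Lambda(E_{ji})}^2.
\]
For $\mathbf j,\mathbf i\in[n]^r$, let $F_r(\mathbf j,\mathbf i)$ be the coefficient of $z_1\cdots z_r$ in $F(I+\sum_sz_sE_{j_si_s})$. It equals $\frac{m!}{(m-r)!}\tilde F(E_{j_1i_1},\dots,E_{j_ri_r},I,\dots,I)$. Write $\norm{F_r}^2=\sum_{\mathbf j,\mathbf i}\norm{F_r(\mathbf j,\mathbf i)}^2$. Applying the Gaussian identity in each argument of $\tilde F$ gives
\begin{equation}\label{eq:second}
\E\norm Z^2=\sum_{r=0}^m\frac{\norm{F_r}^2}{(r!)^2\binom mr}.
\end{equation}
We will show that
\begin{equation}\label{eq:Fr}
\norm{F_r}\le r^r(CK)^l.
\end{equation}
Since $r^r/r!\le e^r$ and $m=O(l)$, this proves the theorem. For $r=0$, with $0^0=1$, it follows from Lemma \ref{lem:growth}. Fix $r\ge1$.

\emph{A larger fermionic system.} The vector $F_r(\mathbf j,\mathbf i)$ is the Wick expansion in which $r$ of the pairs are marked $1,\dots,r$, and the indices of pair $s$ are fixed to $(j_s,i_s)$. We record these indices in new modes $\tilde c_{s,j}$ and $c_{s,i}$. Let $\Pi_s$ project onto the states with at least one particle in the modes $c_{s,1},\dots,c_{s,n}$. For $J\subseteq[r]$, let $O_t^J$ be obtained from $O_t$ by substituting
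\[
a_i^\dagger\mapsto a_i^\dagger+\frac2{\sqrt r}\sum_{s\in J}c_{s,i}^\dagger,\qquad
a_j\mapsto a_j+\frac2{\sqrt r}\sum_{s\notin J}\tilde c_{s,j}^\dagger\Pi_s.
\]
Let $\hat O_t$ be the average of $O_t^J$ over uniformly random $J$.

Consider the component of $\hat O_l\cdots\hat O_1\ket0$ that has, for every $s$, exactly one particle of type $c_s$ and one of type $\tilde c_s$. These particles are never annihilated, so a contributing monomial creates each of them exactly once. It cannot create both in the same factor, since that requires $s\in J$ and $s\notin J$. The marks within a factor are thus distinct, and the average over $J$ cancels the factors of $2$. The projector $\Pi_s$ forces $\tilde c_s^\dagger$ to stand to the left of $c_s^\dagger$, which is the condition for a Wick pair. Bringing these two operators together produces the sign of that pair in Wick's theorem. The component is therefore
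\[
r^{-r}\sum_{\mathbf j,\mathbf i}\Big(\prod_{s=1}^r\tilde c_{s,j_s}^\dagger c_{s,i_s}^\dagger\Big)F_r(\mathbf j,\mathbf i).
\]
Its summands are orthogonal, so $\norm{F_r}\le r^r\norm{\hat O_l\cdots\hat O_1\ket0}$.

It remains to show that $O_t^J$ has norm $O(K)$ on states with $O(K)$ particles. The projectors $\Pi_s$ with $s\notin J$ commute with the particle number and with every operator that appears in $O_t^J$. On each of their joint eigenspaces the substitution becomes
\[
a_i^\dagger\mapsto a_i^\dagger+\lambda c_i^\dagger,\qquad a_j\mapsto a_j+\lambda'\tilde c_j^\dagger,\qquad0\le\lambda,\lambda'\le2.
\]
Here $c_i$ and $\tilde c_j$ are normalized sums over $s$, so they are again fermionic modes. Expanding gives $O(1)$ operators on $3n$ modes, and the other modes are spectators. Normal ordering causes only signs, because $\tilde c_j^\dagger$ anticommutes with every $a_i$. Up to a bounded factor and permutations of legs and indices, each tensor is a zero-padded copy of the tensor of $O_t$. By Lemma \ref{lem:tree} these operators are small terms. Lemma \ref{lem:growth} bounds their norms by $O(K)$, which proves \eqref{eq:Fr}.
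\end{proof}

\section{Output probabilities and peaked sampling}\label{sec:alg}

Let $\ket\phi=W\ket0$. Both algorithms begin by approximating $\ket\phi\braket\phi0$, the projection of the vacuum onto the kernel of $H$.

\subsection{Approximating the projected vacuum}

Put $L=\lceil\ln(1/\epsilon)\rceil$. The next lemma approximates the projection by a polynomial in $H$. The change of variable in its proof is familiar from Barvinok's interpolation method \cite{Barvinok}.

\begin{lemma}\label{lem:filter}
There are positive integer constants $C_1,C_2$ with the following property. If $\mu>C_1L$, then $|\braket\phi0|\le\epsilon$. Otherwise, for $K=C_2L$, there are efficiently computable numbers $\beta_j$ with $|\beta_j|\le4^{K+1}$ such that
\[
\Big\lVert\,\ket\phi\braket\phi0-\sum_{j=0}^K\frac{\beta_j}{j!}H^j\ket0\Big\rVert\le\frac\epsilon2.
\]
\end{lemma}

\begin{proof}
Let $\Delta$ be the result of measuring $H$ in $\ket0$. It is the output weight of $W^\dagger\ket0$, so Theorem \ref{thm:chernoff} applies. For large $C_1$, the condition $\mu>C_1L$ implies $C(L+\sqrt{L\mu})\le\mu$. Then $|\braket\phi0|^2=\Pr[\Delta=0]\le e^{-2L}$.

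If $\mu\le C_1L$, then $\Pr[\Delta\ge Ck]\le e^{-2k}$ for all integers $k\ge L$. Choose a constant $\rho\in(1,2]$ with $\rho^{2C}\le e$. Summing over $k$ gives $\E\rho^{2\Delta}=O(e^L)$. Define
\[
\zeta(u)=\frac{1-\rho u}{1-u/\rho},\qquad\Phi(u)=\zeta(u)^H\ket0=\sum_{k\ge0}\Phi_ku^k.
\]
The function $\Phi$ is analytic for $|u|<\rho$, and $\Phi(1/\rho)=\ket\phi\braket\phi0$. On the unit circle $|\zeta|=\rho$, so Cauchy's estimate gives $\norm{\Phi_k}=O(e^{L/2})$. For large $C_2$, truncating the series for $\Phi(1/\rho)$ at degree $K$ causes error at most $\epsilon/2$.

On $|u|\le1/4$ the function $\ln\zeta$ is analytic, vanishes at $0$, and has modulus at most $\ln2+\ln(4/3)<1$. The coefficient of $u^k$ in $(\ln\zeta)^j$ therefore has modulus at most $4^k$, and vanishes for $j>k$. Substituting $\Phi(u)=\sum_j(\ln\zeta(u))^jH^j\ket0/j!$ into the truncated series gives the numbers $\beta_j$.
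\end{proof}

\begin{algorithm}[H]
\caption{Sketch of the projected vacuum.}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A circuit $W$ of constant interaction depth and an accuracy $\epsilon$.
\ENSURE A description of a vector $\xi$ close to $\ket\phi\braket\phi0$, where $\ket\phi=W\ket0$.
\STATE Compute the tensors of $H=WNW^\dagger$ and the mean $\mu$. If $\mu>C_1L$, return $\xi=0$.
\STATE Set $K=C_2L$. Expand $\sum_{j\le K}\beta_jH^j\ket0/j!$ into products of small terms by Lemma \ref{lem:expand}.
\STATE Replace each product by its sketch from Theorem \ref{thm:sketch}.
\STATE Return the average $\xi$ of $2^{O(K)}$ independent runs of step 3.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:vector}
For $W$ of constant interaction depth, Algorithm \ref{alg:main} runs in time $\poly(n,1/\epsilon)$. With probability at least $1-\epsilon$, its output satisfies $\norm{\xi-\ket\phi\braket\phi0}\le\epsilon$. The vector $\xi$ has $O(\log(1/\epsilon))$ particles, and its overlap with any subspace state can be computed exactly in time $\poly(n,1/\epsilon)$.
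\end{theorem}

\begin{proof}
Step 1 is correct by Lemma \ref{lem:filter}. Suppose that the algorithm continues. By Lemma \ref{lem:expand}, Theorem \ref{thm:sketch} and the triangle inequality, the sketch of $H^j\ket0$ is unbiased and has root mean square norm at most $(CK)^j$. One run of step 3 thus has root mean square norm at most
\[
4^{K+1}\sum_j\frac{(CK)^j}{j!}=2^{O(K)}.
\]
Averaging $2^{O(K)}/\epsilon^3=2^{O(K)}$ runs makes the mean square deviation at most $\epsilon^3/4$. Markov's inequality and Lemma \ref{lem:filter} give the error bound. The remaining claims follow from Theorem \ref{thm:sketch}, since $2^{O(K)}=\poly(1/\epsilon)$.
\end{proof}

\subsection{Probabilities and marginals}

Take $W=\Gamma_yU\Gamma_x$ for a full string $y$. Then $\braket0\xi$ estimates $|\braket0\phi|^2=|\bra yU\ket x|^2$. This proves Theorem \ref{thm:prob} for $B=[n]$. The block encoding of compound matrices from \cite{KP} extends the estimate to contractions.

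\begin{corollary}\label{cor:compound}
Let $M\in\C^{n\times n}$ have norm at most $1$, and let $\ket\psi,\ket{\psi'}$ be given by circuits of constant interaction depth. Then $|\bra{\psi'}\bigoplus_k\mathcal M^k\ket\psi|$ can be estimated to additive error $\epsilon$ in time $\poly(n,1/\epsilon)$.
\end{corollary}

\begin{proof}
Complete $M$ to a $2n\times2n$ unitary with upper left block $M$, and let $G$ be its Givens circuit. The minors of $M$ are minors of this unitary, so the quantity equals $|\bra{\psi',0^n}G\ket{\psi,0^n}|$. Its square is an output probability of a circuit of interaction depth at most $2D$. Estimate the square to error $\epsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prob}]
Extend $y$ by zeros and take $\ket\psi=\ket{\psi'}=\Gamma_yU\ket x$. Let $M$ be the projector onto the coordinates outside $B$. Then $\bigoplus_k\mathcal M^k$ projects onto the states in which $B$ is empty. The quantity in Corollary \ref{cor:compound} is the required marginal.
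\end{proof}

\subsection{Peaked circuits}

We locate a peak by a search over prefixes, as in \cite{SV}. We then sample from $\xi$ by estimating norms with random subspace states, following the idea of norm estimation with random Gaussian states in \cite{BG}.

\begin{proof}[Proof of Theorem \ref{thm:sample}]
Build a list of prefixes one bit at a time. Estimate the probability of each extension to error $\delta/4$, using Theorem \ref{thm:prob} with amplification, and keep it if the estimate is at least $3\delta/4$. Except with probability $\epsilon$, all estimates are accurate. In that case at most $2/\delta$ prefixes survive at each length, and we find a string $y$ of probability at least $\delta/2$. We abort if the list becomes longer or empty.

Apply Theorem \ref{thm:vector} to $W=\Gamma_yU\Gamma_x$ with accuracy $\epsilon\sqrt\delta/10$. Since $|\braket\phi0|\ge\sqrt{\delta/2}$, the vector $\xi/\norm\xi$ is within $\epsilon$ of $\phi$ up to a phase, except with probability $\epsilon$. It suffices to sample a string from $\xi/\norm\xi$ and add $y$ modulo $2$.

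Let $z$ be a prefix of length $j$ with support $S$. Let $\Pi_{z,h}$ project onto the strings that begin with $z$ and have $h$ further ones. Only $h=O(\log(1/\epsilon\delta))$ can occur in $\xi$. Draw independent standard complex Gaussian vectors $g_1,\dots,g_h$ on the coordinates after $j$, and form the subspace state
\[
\ket g=\Big(\prod_{i\in S}a_i^\dagger\Big)a^\dagger(g_1)\cdots a^\dagger(g_h)\ket0.
\]
Its amplitudes are minors of a Gaussian matrix, so $\E\ket g\bra g=h!\,\Pi_{z,h}$. Hence $|\braket g\xi|^2/h!$ is an efficiently computable unbiased estimator of $\norm{\Pi_{z,h}\xi}^2$.

A complex Gaussian linear form $\ell$ satisfies $\E|\ell|^4=2(\E|\ell|^2)^2$. Applying this to one $g_t$ at a time, together with Minkowski's inequality, gives
\[
\E|\braket g\xi|^4\le2^h\big(\E|\braket g\xi|^2\big)^2.
\]
The relative variance is thus $\poly(1/\epsilon\delta)$. Summing over $h$, we can estimate the weight of any prefix in polynomial time, with relative error and failure probability at most $\epsilon/n$. Sampling the bits in order from the estimated conditional probabilities causes total variation error $O(\epsilon)$. Rescaling $\epsilon$ completes the proof.
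\end{proof}

\section{Compound matrices and singular value estimation}\label{sec:sve}

Let $S$ be random with probabilities $|\alpha_S|^2$, where $\ket\psi=\sum_S\alpha_S\ket{Col(V_S)}$. The compound matrix of $M=V\mathrm{diag}(z)V^T$ has eigenvectors $\ket{Col(V_S)}$ and eigenvalues $\prod_{i\in S}z_i$. Therefore
\[
f(z):=\E\prod_{i\in S}z_i=\bra\psi\mathcal M^k\ket\psi.
\]
For $z\in[0,1]^n$ this number is nonnegative, so Corollary \ref{cor:compound} estimates it with no ambiguity of phase. We recover the law of $\sigma_S$ from these values by interpolation. By Lagrange's formula, a polynomial of degree $r$ that is bounded by $\eta$ at $0,1/r,\dots,1$ has coefficients of modulus at most $C_0^r\eta$, where $C_0=4e$.

\begin{proof}[Proof of Theorem \ref{thm:sve}]
Part 1 is Corollary \ref{cor:compound}.

Part 2 uses moment matching, as in \cite{KV}. Let $J=\lceil1/\epsilon\rceil$. Estimate the moments $\E\sigma_S^j=f(\sigma_1^j,\dots,\sigma_n^j)$ for $j\le J$ to error $2^{-CJ}$. By linear programming, find a distribution on a grid in $[0,1]$ of spacing $2^{-O(J)}$ whose moments match the estimates to error $2^{1-CJ}$. Rounding the true law shows that one exists. By Jackson's theorem, a $1$-Lipschitz function on $[0,1]$ that vanishes at $0$ is within $O(1/J)$ of a polynomial of degree $J$. This polynomial is bounded, so its coefficients are $2^{O(J)}$. For large $C$, the expectations of the function under the two distributions therefore differ by $O(\epsilon)$. This bounds their Wasserstein distance.

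For part 3, let $B=\{i:\sigma_i\le1-\gamma\}$ and $J=\lceil\gamma^{-1}\ln(1/\epsilon)\rceil$. The singular values outside $B$ equal $1$. Set $z_i=1$ outside $B$, and write $f=\sum_jf_j$, where $f_j$ is the contribution of the event $|S\cap B|=j$. The polynomial $f_j$ is homogeneous of degree $j$ in $z\in\C^B$. We show that for $j\le J$ and $|z_i|\le1$, the value $f_j(z)$ can be estimated to error $\eta$ in time $\poly(n,2^J,1/\eta)$.

First let $z\in[0,1]^B$, and put $\theta=1/(2C_0)$. The numbers $f_j(z)$ are nonnegative with sum at most $1$. So for $t\in[0,1]$, the polynomial $\sum_{j\le r}\theta^jf_j(z)t^j$ is within $\theta^r$ of $f(\theta tz)$. Estimate $f(\theta tz)$ to error $\theta^r$ at $t=0,1/r,\dots,1$ and interpolate. This gives $f_j(z)$ to error $2^{1-r}\theta^{-j}$, so $r=O(J+\log(1/\eta))$ suffices.

Next let $z=z'+\sqrt{-1}\,z''$, with real vectors $z',z''$. The function
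\[
(t_1,t_2,t_3)\mapsto f_j\Big(t_1\mathbf 1+t_2\frac{\mathbf 1+z'}2+t_3\frac{\mathbf 1+z''}2\Big)
\]
is a polynomial of degree at most $J$, which we can estimate on $[0,1/3]^3$. Its value at $(-1-\sqrt{-1},\,2,\,2\sqrt{-1})$ is $f_j(z)$. Interpolating in each variable multiplies the error by $2^{O(J)}$.

Now replace each $\sigma_i$ by $\max(\sigma_i,\epsilon)$, and then round $\ln(1/\sigma_i)$ to $m_i\epsilon/J$ with $m_i$ a nonnegative integer. On the event $|S\cap B|\le J$, this changes $\sigma_S$ by $O(\epsilon)$, and the integer $\sum_{i\in S\cap B}m_i$ is at most $\poly(J/\epsilon)$. The Fourier transform of its histogram on this event is $\sum_{j\le J}f_j(z)$ at the points $z_i=\omega^{m_i}$, for roots of unity $\omega$. We can therefore estimate the histogram to $\ell_1$ error $\epsilon$ in time $\poly(n)2^{O(J)}$. Outside this event $\sigma_S\le(1-\gamma)^J\le\epsilon$, and we place the remaining mass at $0$. After removing negative entries and normalizing, the Wasserstein error is $O(\epsilon)$. Rescaling $\epsilon$ proves parts 2 and 3.
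\end{proof}

Removing the gap from part 3 would have a consequence beyond compound matrices. Encode the output of a constant-depth circuit on $n$ qubits with two modes per qubit. Let $A$ be diagonal, with entry $e^{-1/n}$ on the modes that represent $1$ and entry $1$ on the others. The law of $\sigma_S$, to sufficiently small inverse polynomial error, then determines the law of the output Hamming weight. In particular it determines the mean of $Z^{\otimes n}$ together with its sign. Estimating this signed mean for arbitrary connectivity is posed as an open problem in \cite{BGL}, and our methods do not settle it.

\end{document}
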